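# Tight Bounds on the Grid-Forming Damping Needed for Local Energy Functions with Radially Connected Grid-Following Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local energy functions promise fast transient stability assessment of systems that mix grid-forming (GFM) and grid-following (GFL) inverters. A recent criterion asks for GFM damping proportional to the ratio $K_P/K_I$ of the phase-locked loop (PLL) gains. This paper determines how much damping any local energy function needs in the worst network. The networks are lossless GFM networks of arbitrary size and topology, with each GFL inverter connected to one GFM bus through its own feeder. Let $U$ be the voltage of that bus, $\theta_s\in[0,\pi/2)$ the feeder angle, $P>0$ the nominal GFL active power, and $Q\ge-P/2$ the reactive power supplied to the feeder. Damping $\bar D=(P+Q)/(K_PU\cos\theta_s)$ yields an explicit energy function for all relative PLL angles within $\pm90^\circ$. This value is optimal: with less damping and sufficiently small $K_I$, some network has a periodic orbit in that range. If the $q$-axis current is nonnegative, the same happens below $\bar D/4$ for every $K_I$. No finite damping extends the range to the unstable PLL equilibria in all networks. Finally, a two-inverter example with a stable equilibrium satisfies the recent criterion, with stability index arbitrarily close to one, on a trajectory that never converges.

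## I. Introduction

Synchronization in an inverter-dominated grid is decided by two kinds of controller. A GFM inverter sets its frequency from its active power, while a GFL inverter tracks the voltage angle with a PLL. Each has an energy function when connected alone to an infinite bus. Whether these functions survive interconnection is a basic question for direct methods.

Chiang [2] showed that transfer conductances obstruct general energy functions. Zhang *et al.* [3] observed that GFL inverters create similar coupling terms, concluded that global energy functions are unavailable, and computed stability boundaries of reduced two-inverter models instead. An energy function based on the PLL integrator state is given in [4] for a single inverter. For larger systems, [5] treats a fast GFL inverter as a constant power source, and [6] develops small-gain-like conditions. Adverse PLL effects on damping are studied with linear models in [7], [8]. However, these results do not say how much GFM damping is necessary under large disturbances.

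The closest work is that of Tang, Zhao and Zhang [1]. They propose a local energy function, a condition on GFM damping that defines the region where it should decrease, and a stability index $\mu$. Their condition improves as $K_P/K_I$ decreases. It is natural to ask how far a better function could reduce the damping or enlarge the region.

This paper answers that question for GFL inverters connected radially to a lossless GFM network. These systems belong to the model of [1], so the lower bounds constrain every criterion for that model. The main contributions are as follows.

1) An explicit local energy function and critical energy are derived. For $Q\ge-P/2$, the function is valid on the $\pm90^\circ$ range once the damping reaches $\bar D$. It combines the PLL function of [4] with a sector argument of circle-criterion type [9].

2) Lower bounds are proved for functions of any form. The value $\bar D$ is exact in the limit $K_I/K_P^2\to0$. For nonnegative $q$-axis current, it is within a factor of four of optimal for all gains. The small-signal requirement involves $Q$ alone, whereas the large-signal requirement involves $P+Q$. On the whole interval between the unstable PLL equilibria, the requirement is infinite.

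3) The criterion of [1] is shown not to be sufficient for convergence. The example uses two inverters and the PLL gains of [1].

## II. Mathematical Model of the Mixed-Inverter System

### A. AC Network and Inverter Dynamics

The GFM buses and an infinite bus of angle zero form a connected lossless network. Each GFL inverter feeds one GFM bus, called its *host*, through an impedance $R+\mathrm jX$. Such networks are called *admissible*.

Time is measured in units of $1/\omega_b$, where $\omega_b$ is the base frequency. In terms of the per-unit gains and inertias of [1], put $k=K_P>0$, $\ell=K_I/\omega_b>0$ and $M_j=\omega_bJ_j$.

Consider a GFL inverter with constant currents $I_d,I_q$. Let $\theta$ be its PLL angle relative to the host, and let $U$ and $\omega$ be the voltage and frequency deviation of the host. The $q$-axis voltage and the power delivered to the host are

$$u=XI_d+RI_q-U\sin\theta,\qquad p=U(I_d\cos\theta-I_q\sin\theta).\tag{1}$$

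With $\xi$ denoting the PLL integrator state, the model of [1] becomes

$$\dot\theta=ku+\xi-\omega,\qquad \dot\xi=\ell u,\tag{2}$$

$$M_j\ddot\delta_j+D_j\dot\delta_j=P_j^{\rm ref}-\sum_h b_{jh}\sin(\delta_j-\delta_h)+\sum_{i\to j}p_i(\theta_i).\tag{3}$$

Here $M_j,D_j>0$, the line strengths $b_{jh}$ are positive, and $i\to j$ means that bus $j$ hosts inverter $i$. The references $P_j^{\rm ref}$ are net of local load and may have either sign.

An equilibrium is fixed, with GFM angles $\delta^s$. **Throughout, each GFL inverter has $I_d>0$ and equilibrium angle $\theta_s\in[0,\pi/2)$.** Write $s=\sin\theta_s$ and $c=\cos\theta_s$, so that $u=U(s-\sin\theta)$.

The adjacent unstable PLL equilibria bound the interval $\Theta_{\max}=(-\pi-\theta_s,\pi-\theta_s)$. On this interval,

$$\Delta p:=p(\theta)-p(\theta_s)=\tau(\theta)u,\qquad \tau(\theta)=I_d\tan\frac{\theta+\theta_s}{2}+I_q,\tag{4}$$

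and $\tau$ is increasing. Let $P=UI_d$, and let $Q=U(I_ds+I_qc)$ be the reactive power that the host supplies to the feeder. Then

$$\tau_s:=\tau(\theta_s)=\frac{Q}{Uc},\qquad \tau(\pm\pi/2)=\frac{Q\pm P}{Uc}.\tag{5}$$

### B. Local Energy Functions and the Existing Damping Condition

A *window* is an interval $\Theta=(\theta^-,\theta^+)\subseteq\Theta_{\max}$ containing $\theta_s$. Given a window for each GFL inverter, let $\Omega$ be the set of states whose PLL angles lie in their windows. As in [1], frequencies are unrestricted.

A *local energy function* is a function on $\Omega$ that is nonincreasing along trajectories in $\Omega$ and constant only along equilibria. A nonconstant periodic orbit in $\Omega$ excludes every such function.

Admissible networks have no GFL–GFL coupling, so the residual vector $\Gamma$ and the radius $r_{\max}$ of [1] vanish. For one GFL inverter with host damping $D$, the damping condition [1, (36)] reads $0<U\cos\theta<4D\ell/k$. It holds on the whole window $\Theta_0=(-\pi/2,\pi/2)$ precisely when

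$$D>D_0:=\frac{\omega_bK_PU}{4K_I}.\tag{6}$$

## III. Transient Stability Analysis

### A. Local Energy Function and Critical Energy

Define the network potential and energy by

$$W=-\sum_{\rm lines}b_{jh}\cos(\delta_j-\delta_h)-\sum_j\Big(P_j^{\rm ref}+\sum_{i\to j}p_i(\theta_{s,i})\Big)\delta_j+\text{const},\qquad E=W+\tfrac12\sum_jM_j\dot\delta_j^2,$$

with $W(\delta^s)=0$. For each PLL, take the function of [4],

$$H=\frac{\xi^2}{2\ell}+\Phi(\theta),\qquad \Phi(\theta)=-\int_{\theta_s}^{\theta}u .$$

Differentiation along (2) and (3) gives

$$\dot E=-\sum_jD_j\dot\delta_j^2+\sum_j\sum_{i\to j}\Delta p_i\,\dot\delta_j,\qquad \dot H=-ku^2+u\omega.\tag{7}$$

Allocate to each GFL inverter a share $D_i'>0$ of its host's damping, with $\sum_{i\to j}D'_i\le D_j$, and set

$$V=E+\sum_ik_iD_i'H_i.\tag{8}$$

By (4) and (7), each GFL inverter contributes

$$-D'\omega^2+(\tau+kD')u\omega-D'k^2u^2$$

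to $\dot V$. The remaining terms come from unallocated damping and are nonpositive. The displayed form is negative definite in $(\omega,u)$ exactly when

$$-3kD'<\tau(\theta)<kD'.\tag{9}$$

Suppose that (9) holds on every window. If $V$ is constant along a trajectory in $\Omega$, then all $\dot\delta_j$ and $u_i$ vanish. Hence $\theta_i=\theta_{s,i}$, and (2) gives $\xi_i=0$. The trajectory is therefore an equilibrium.

To obtain a critical energy, suppose that for some $W_{cr}>0$ the component $\mathcal C$ of $\{W<W_{cr}\}$ containing $\delta^s$ is bounded and contains no other critical point of $W$. Put

$$V_{cr}=\min\Big\{W_{cr},\ \min_{i,\pm}k_iD_i'\Phi_i(\theta_i^\pm)\Big\}.\tag{10}$$

The minimum of $W$ on $\overline{\mathcal C}$ is attained at $\delta^s$. Thus every term of $V$ is nonnegative at states of $\Omega$ with $\delta\in\mathcal C$. A trajectory starting at such a state with $V<V_{cr}$ stays in a compact set of such states, and LaSalle's principle [9] applies. Together with (5), this proves the following.

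**Theorem 1.** *In any admissible network, (8) is a local energy function if (9) holds on every window. If $W_{cr}$ is as above, every state in $\Omega$ with $\delta\in\mathcal C$ and $V<V_{cr}$ converges to the equilibrium. For $Q\ge-P/2$, condition (9) holds on $\Theta_0$, for every $K_I$, whenever*

$$D'\ge\bar D:=\frac{P+Q}{K_PU\cos\theta_s}.\tag{11}$$

From now on there is one GFL inverter, and $D$ is the damping of its host. For comparison, the corresponding small-signal threshold is

$$D_{ss}=\frac{\max\{Q,0\}}{K_PU\cos\theta_s}.\tag{12}$$

To verify this, let $D>D_{ss}$ and let all equilibrium line angles lie in $(-\pi/2,\pi/2)$. With $\alpha=\max\{kD,-\tau_s\}$, one has $(\tau_s+\alpha)^2<4\alpha kD$. The quadratic part of $E+\alpha H$ is positive definite. Its derivative along the linearization is negative definite in $(\dot\delta,u)$. By LaSalle's principle, the equilibrium is exponentially stable.

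Conversely, join the host alone to the infinite bus by a line of zero equilibrium angle and strength $M\ell Uc$. The characteristic equation is then

$$(Mz+D)(z+kUc)=Uc\,\tau_s,\qquad z=\lambda+\ell Uc/\lambda.\tag{13}$$

Since $\operatorname{Re}z$ and $\operatorname{Re}\lambda$ have the same sign, this system is unstable for $D<D_{ss}$.

### B. Effects of PLL Parameters on Negative Damping

Regard $\omega$ in (2) as a piecewise continuous input. A *cycle* is a periodic solution with a nonzero periodic input. As in cyclo-dissipativity theory [10], its energy balance is measured by

$$\mathcal R=\frac{\langle\Delta p\,\omega\rangle}{\langle\omega^2\rangle},\tag{14}$$

where $\langle\cdot\rangle$ is the time average. If $\mathcal R>D$, the inverter supplies more oscillation energy than its host dissipates. Three families of cycles are now constructed.

*1) Pulses.* Fix a window and $\theta_1\in(\theta_s,\theta^+)$. Let $\varphi$ be a 1-periodic function equal to $\theta_1$ on a small fraction $\epsilon$ of the period and to $\theta_2$ elsewhere. Choose $\theta_2$ near $\theta_s$ so that $\langle u(\varphi)\rangle=0$. Along $\varphi$,

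$$\frac{\langle\Delta p\,u\rangle}{\langle u^2\rangle}=(1-\epsilon)\tau(\theta_1)+\epsilon\tau(\theta_2).$$

Replace the jumps by steep ramps and readjust $\theta_2$ to keep $\langle u\rangle=0$. This changes the quotient arbitrarily little.

Now set $\theta(t)=\varphi(\sqrt\ell\,t)$ and $\xi=\ell\int_0^tu$. By (2), this is a cycle with $\omega=ku+O(\sqrt\ell)$, where the constant is independent of the gains. Take $\theta_1$ near $\theta^+$ and $\epsilon$ small. It follows that for every $\tau_1<\tau(\theta^+)$, the window contains a cycle with

$$k\mathcal R>\tau_1\quad\text{whenever }\ell/k^2\text{ is sufficiently small.}\tag{15}$$

*2) Pendulum cycles.* For arbitrary gains, let $\theta$ be a nonconstant oscillation of the undamped pendulum $\ddot\theta=\ell u(\theta)$ about $\theta_s$. For any constant $w$, the choice $\xi=\dot\theta+w$, $\omega=ku+w$ solves (2). Since $\langle u\rangle=0$,

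$$\sup_w\mathcal R=\sup_w\frac{k\langle\Delta p\,u\rangle+w\langle\Delta p\rangle}{k^2\langle u^2\rangle+w^2}=\frac{\rho+\sqrt{\rho^2+\kappa^2}}{2k},\tag{16}$$

where $\rho=\langle\Delta p\,u\rangle/\langle u^2\rangle$ and $\kappa^2=\langle\Delta p\rangle^2/\langle u^2\rangle$. The right side is nondecreasing in both $\rho$ and $\kappa^2$.

These two averages are unaffected by rescaling time, so assume $\ddot\theta=s-\sin\theta$. Then $\langle\sin\theta\rangle=s$. Also $\langle\ddot\theta\,\dot\theta^2\rangle=0$, which gives $\langle\dot\theta^2\sin\theta\rangle=s\langle\dot\theta^2\rangle$. Integration by parts yields

$$\langle(c-\cos\theta)(\sin\theta-s)\rangle=s\langle\dot\theta^2\rangle,\qquad \sigma^2:=\langle(\sin\theta-s)^2\rangle=\langle\dot\theta^2\cos\theta\rangle.\tag{17}$$

The inequality $|\langle\dot\theta^2e^{\mathrm j\theta}\rangle|\le\langle\dot\theta^2\rangle$ implies $\sigma^2\le c\langle\dot\theta^2\rangle$. Hence, on every oscillation,

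$$\rho=I_q+I_d\,s\langle\dot\theta^2\rangle/\sigma^2\ \ge\ \tau_s.\tag{18}$$

Consider next the oscillation with upper turning point $\pi/2$. Since $\Phi(-\pi/2)\ge\Phi(\pi/2)$, it is a limit of oscillations inside $\Theta_0$, and their averages converge to its averages. On it,

$$\dot\theta^2=2\cos\theta-2s\phi,\qquad \phi=\pi/2-\theta\in[0,\pi].$$

Let $m=\langle\cos^2\theta\rangle^{1/2}$, so that $\sigma^2=c^2-m^2$ and $m<c$. The second identity in (17) becomes

$$3m^2=c^2+2s\langle\phi\sin\phi\rangle .$$

As a function of $\cos\phi$, the quantity $\phi\sin\phi$ is concave, because its derivative $-1-\phi\cot\phi$ increases with $\phi$. Since $\langle\cos\phi\rangle=s$, Jensen's inequality gives $\langle\phi\sin\phi\rangle\le(\pi/2-\theta_s)c$. Therefore $m\le rc$, where

$$r=\sqrt{\frac{1+(\pi-2\theta_s)\tan\theta_s}{3}}<1.\tag{19}$$

Using $\langle\cos\theta\rangle\le m$,

$$\kappa^2=\frac{I_d^2(c-\langle\cos\theta\rangle)^2}{c^2-m^2}\ge I_d^2\,\frac{c-m}{c+m}\ge I_d^2\,\frac{1-r}{1+r}.$$

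By (16) and (18), the supremum of $\mathcal R$ over cycles in $\Theta_0$ is at least

$$\underline D:=\frac{Q+\sqrt{Q^2+\beta P^2}}{2K_PU\cos\theta_s},\qquad \beta=c^2\,\frac{1-r}{1+r}.\tag{20}$$

This bound is independent of $K_I$ and strictly exceeds $D_{ss}$. Moreover,

$$\underline D\ge\bar D/4\qquad\text{if }I_q\ge0.\tag{21}$$

To prove (21), put $q=Q/P\ge s$. It suffices to show $4\beta\ge(1-3q)(1+q)$. The right side decreases in $q$, so only $q=s<1/3$ needs checking. In that case the inequality is equivalent to $r\le(3-s)/(5-7s)$. Since $\pi/2-\theta_s\le\pi c/2$, (19) gives $3r^2\le1+3.2s$. Finally, for $0\le s\le1/3$,

$$3(3-s)^2-(1+3.2s)(5-7s)^2=2-28s+178s^2-156.8s^3\ge2-28s+125s^2>0 .$$

*3) Cycles near the separatrix.* All oscillations about $\theta_s$ lie in $\Theta_{\max}$. As they approach the separatrix, the fraction of time spent near a saddle tends to one. At a saddle, $u=0$ and $\Delta p=-2Pc\ne0$. Thus $\kappa^2\to\infty$, and (16) and (18) give

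$$\sup\mathcal R=\infty\quad\text{over cycles in }\Theta_{\max}.\tag{22}$$

### C. Effects of Insufficient GFM Damping

The cycles above are externally driven. Converse passivity theorems [11], [12] suggest that a suitable passive environment can sustain them. Here that environment must obey (3), and the PLL angle must stay in its window, so a direct construction is given.

Fix $\gamma_0\in(0,1)$ and a cycle in $\Theta$ with $\mathcal R>D$. The next five steps produce an admissible network with a nonconstant periodic orbit on which $\theta\in\Theta$. All line angles, on the orbit and at the equilibrium, have magnitude below $\gamma_0$.

*1) Closing the host angle.* Let the cycle have period $T_0$ and surplus $S=\int_0^{T_0}(\Delta p\,\omega-D\omega^2)>0$. By adding a small constant to $\xi$ and $\omega$, assume that the drift $\Delta=\int_0^{T_0}\omega$ is nonzero.

Any two states of $\Theta\times\mathbb R$ can be joined within that set. Indeed, a piecewise smooth curve $\theta(t)$ determines $\xi$ and $\omega$ through (2), and pausing where $u$ has the appropriate sign adjusts $\xi$ arbitrarily.

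Choose $\xi_1$ with sign opposite to $\Delta$. Starting from $(\theta_s,\xi_1)$, move to the cycle, traverse it $n$ times, and return. Then rest with $\omega=\xi_1$ until $\int\omega=0$. The rest lasts $n|\Delta/\xi_1|+O(1)$, so the total surplus is

$$n(S-D|\Delta\xi_1|)+O(1).$$

The Jacobian of (2) is bounded, and it is Hurwitz at $\theta_s$. The monodromy matrix of the new cycle therefore has norm at most

$$\exp\big(n(C_1T_0-C_2|\Delta/\xi_1|)+O(1)\big),$$

with $C_1,C_2>0$ independent of $\xi_1$. Fix $|\xi_1|$ small and then $n$ large. The resulting cycle has positive surplus and monodromy norm below one. Its input is $\dot x^0$ for a periodic, zero-mean host angle $x^0$. Denote its period by $T$.

Let $\mathsf H^a$ be the Sobolev space of real $2T$-periodic functions, with norm $\|\cdot\|_a$, and let $\nu_0=\pi/T$. Recall that $\mathsf H^1$ is an algebra that embeds in the continuous functions.

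In the variables $(\theta+x,\xi)$, equation (2) involves the host angle $x$ but not $\dot x$. Apply the implicit function theorem to the period map. For all $x$ in an $\mathsf H^1$-neighborhood $\mathcal U$ of $x^0$, it gives a periodic response $\theta[x]$ with values in $\Theta$. After shrinking $\mathcal U$, the map $x\mapsto\theta[x]\in\mathsf H^1$ is continuous and bounded, and

$$F[x]:=\Delta p(\theta[x])-D\dot x\quad\text{satisfies}\quad\langle F[x]\dot x\rangle>0 .$$

Choose a partial Fourier sum $x^*=\sum_{i=1}^Nx_i\in\mathcal U$ of $x^0$. The $x_i$ are nonzero sinusoids with distinct frequencies $\nu_i=2n_i\nu_0$, where the $n_i$ are positive integers. Put

$$a_i=\langle F[x^*]\dot x_i\rangle,\qquad \bar a=\frac1{N+1}\sum_{i=1}^Na_i>0.$$

*2) Strings of GFM buses.* A *string* is a path of $L$ lines, each of strength $b$ and equilibrium angle $\gamma$, with $|\gamma|\le\gamma_0/2$. Its interior buses have inertia $\eta^3$ and damping $\eta$. Let its end buses deviate from equilibrium by $y$ and $z$, with $\|y\|_2,\|z\|_2\le R_0$.

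The following holds for all $L$ above a bound independent of $b$ and $\gamma$, and then for all sufficiently small $\eta$. The interior has a periodic motion that depends continuously on $(y,z)$ and keeps the line angles below $\gamma_0$. The power increment on each line is within $O(\eta)$ in $\mathsf H^1$, uniformly in $(y,z)$, of

$$\psi(y-z)=b\Big[\sin\Big(\gamma+\frac{y-z}{L}\Big)-\sin\gamma\Big].\tag{23}$$

To prove this, write the interior deviations as $\bar w+\tilde w$, where $\bar w$ interpolates linearly between $y$ and $z$. The line deviations are $e=\bar e+B\tilde w$, where $\bar e=\mathbf 1(y-z)/L$ and $B$ is the $L\times(L-1)$ incidence matrix. Put

$$b'=b\cos\gamma,\qquad h(e)=\sin e-e+(\cos e-1)\tan\gamma,\qquad \mathcal D=\eta^3\partial_t^2+\eta\partial_t .$$

Since $B^\top\mathbf 1=0$, the interior equations are equivalent to

$$e=\bar e-B(\mathcal D+b'B^\top B)^{-1}\big(\mathcal D\bar w+b'B^\top h(e)\big).\tag{24}$$

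The eigenvalues $\lambda$ of $b'B^\top B$ lie in $(0,4b']$. If $16b'\eta\le1$, the symbol $\hat{\mathcal D}$ at any frequency $\nu$ satisfies

$$|\lambda+\hat{\mathcal D}|^2\ge\lambda^2+\tfrac12|\hat{\mathcal D}|^2 .$$

Hence the operator acting on $h(e)$ in (24) has norm at most one in the Hilbert space $(\mathsf H^1)^L$. Also $|\hat{\mathcal D}/(\lambda+\hat{\mathcal D})|\le C\eta|\nu|$, so the term containing $\bar w$ is $O(\eta)$.

Choose $\varrho$ so that, on the $\mathsf H^1$-ball of radius $\varrho$, the map $h$ is $\frac12$-Lipschitz and all functions have magnitude below $\gamma_0/2$. If $2R_0/\sqrt L\le\varrho/4$ and $\eta$ is small, (24) is a contraction of the ball $\|e\|\le\varrho$. Because $B^\top h(\bar e)=0$, its fixed point is $\bar e+O(\eta)$. This proves the assertion.

In particular, take $b=KL$ and let $L\to\infty$ with $L\gamma$ fixed. Then (23) tends to $K(y-z)$ in $\mathsf H^1$, uniformly in $(y,z)$. A string thus realizes a linear spring of any stiffness $K$, to any tolerance, between buses with any equilibrium angles.

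*3) Sharing the surplus among harmonics.* Some $a_i$ may be negative, so power must be transferred between frequencies. Let $M_*=4N/\nu_0^2$ and $G=(M_*\partial_t^2+N)^{-1}$. This operator has a real symbol and maps $\mathsf H^a$ boundedly into $\mathsf H^{a+2}$.

Introduce buses $0,\dots,N$ with target motions

$$y_0^*=\cos(\nu_0t+\phi_0),\qquad y_i^*=G^{-1}x_i\quad(i\ge1).$$

Choose $\phi_0$ so that $c_i=\langle(y_0^*)^{2n_i}\dot y_i^*\rangle\ne0$ for all $i\ge1$. This excludes only finitely many phases. Let $R_0$ exceed the $\mathsf H^2$ norms of $x^*$ and all $y_i^*$ by one.

Join each bus $i\ge1$ to bus $0$ by a string with $\gamma_i=\pm\gamma_0/2$. For integers $l\ge0$, the function $(y_i^*)^l\dot y_i^*$ contains only nonzero multiples of the frequency $\nu_i$. It is therefore orthogonal to all powers of $y_0^*$ below $2n_i$. Expanding (23) gives

$$\langle\psi_i(y_i^*-y_0^*)\,\dot y_i^*\rangle=b_i\left[\frac{(-1)^{n_i}c_i\sin\gamma_i}{(2n_i)!\,L_i^{2n_i}}+O(L_i^{-2n_i-1})\right].$$

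Fix $L_i$ large, and choose $b_i$ and the sign of $\gamma_i$ so that this average equals $a_i-\bar a$. The string is omitted if $a_i=\bar a$. Since $\langle\psi_i(f)\dot f\rangle=0$ for periodic $f$,

$$\sum_{i=1}^N\langle\psi_i(y_i^*-y_0^*)\,\dot y_0^*\rangle=\sum_{i=1}^N(a_i-\bar a)=\bar a.\tag{25}$$

*4) Assembling the network.* Let $\varepsilon>0$ be small, and make the following choices.

- The host has inertia $M_*/\varepsilon$ and damping $D$. It is joined to each bus $i\ge1$ by a spring of stiffness $1/\varepsilon$.
- Each bus $i\ge0$ is joined to the infinite bus by a spring of stiffness $\nu_i^2/\varepsilon^3$. It has inertia $\varepsilon^{-3}+m_i$ and damping $d_i$, with $m_i,d_i$ to be determined.
- The equilibrium angle of bus $i\ge1$ is $L_i\gamma_i$, or zero if its string was omitted. The host and bus $0$ have angle zero.

Realize all springs and strings to tolerance $\varepsilon$ by Step 2. Choose the power references so that the stated angles form an equilibrium. The deviations $x$ of the host and $y_i$ of the buses $i$ must satisfy

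$$x=G\Big(\sum_{i\ge1}y_i+\varepsilon(F[x]+\zeta)\Big),\tag{26}$$

$$\mathcal L_iy_i:=\varepsilon^{-3}(\ddot y_i+\nu_i^2y_i)+m_i\ddot y_i+d_i\dot y_i=f_i,\tag{27}$$

where

$$f_0=\sum_{i\ge1}\psi_i(y_i-y_0)+\zeta_0,\qquad f_i=\frac{x-y_i}{\varepsilon}-\psi_i(y_i-y_0)+\zeta_i\quad(i\ge1).$$

The errors $\zeta,\zeta_i$ depend continuously on $(x,y)$ and are $O(\varepsilon)$ in $\mathsf H^1$.

Write $y_i=y_i^*+\tilde y_i$, where $\tilde y_i$ has no component at frequency $\nu_i$. Let $\mathcal B$ be the closed convex set defined by $\|x-x^*\|_2\le\varrho_1$ and $\|\tilde y_i\|_2\le\varepsilon$. Here $\varrho_1\le1$ is fixed so that $x\in\mathcal U$. On $\mathcal B$, one has $\|F[x]\|_1=O(1)$ and $\|f_i\|_1=O(1/\varepsilon)$.

Let $\Pi_i$ project onto frequency $\nu_i$. At each point of $\mathcal B$, define the real numbers $m_i,d_i=O(1/\varepsilon)$ by

$$m_i\ddot y_i^*+d_i\dot y_i^*=\Pi_if_i.\tag{28}$$

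At every other harmonic $\nu$, the symbol of $\mathcal L_i$ has magnitude at least a constant times $\varepsilon^{-3}(1+\nu^2)$.

Map $x$ to the right side of (26), and map $\tilde y_i$ to $\mathcal L_i^{-1}(f_i-\Pi_if_i)$. The images are $x^*+O(\varepsilon)$ and $O(\varepsilon^2)$ in $\mathsf H^3$, respectively. For small $\varepsilon$, this is a continuous compact map of $\mathcal B$ into itself. Schauder's theorem gives a fixed point, which is an exact nonconstant periodic solution of (2) and (3).

*5) Positivity of the parameters.* The inertias are positive for small $\varepsilon$. At the fixed point $\tilde y_i=O(\varepsilon^2)$, so (26) gives

$$\frac{x-y_i}{\varepsilon}=\frac{x^*-y_i^*}{\varepsilon}+GF[x]+O(\varepsilon),\qquad i\ge1.$$

The first term is orthogonal to $\dot y_i^*$. For the second, $\langle GF[x]\,\dot y_i^*\rangle=\langle F[x]\dot x_i\rangle\to a_i$. By (28),

$$d_i\langle(\dot y_i^*)^2\rangle=\langle f_i\dot y_i^*\rangle\to a_i-(a_i-\bar a)=\bar a>0 .$$

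The same limit holds for $i=0$ by (25). Thus all dampings are positive for small $\varepsilon$, and the construction is complete.

Applying it to (15) and (20)–(22) gives the main result.

**Theorem 2.** *Consider one GFL inverter with $I_d>0$ and $0\le\theta_s<\pi/2$. Let $D>0$ and $\gamma_0\in(0,1)$. Suppose that one of the following holds.*

*(a) $\Theta=\Theta_0$ and $D<\underline D$, with arbitrary PLL gains. For $I_q\ge0$, this includes every $D<\bar D/4$.*

*(b) $\Theta$ is any window, $K_PD\le\tau_1<\tau(\theta^+)$, and $K_I/(\omega_bK_P^2)$ is below a positive constant depending only on $\tau_1$, $\Theta$, $U$, $I_d$, $I_q$ and $\theta_s$.*

*(c) $\Theta=\Theta_{\max}$, with arbitrary $D$ and PLL gains.*

*Then some admissible network with host damping $D$ has a nonconstant periodic orbit on which $\theta\in\Theta$ and all line angles of the GFM network have magnitude below $\gamma_0$. This network has no local energy function on $\Omega$. Its equilibrium is nevertheless exponentially stable if $D>D_{ss}$.*

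For $Q\ge-P/2$, Theorem 1 and part (b) show that $\bar D$ is exactly the least damping that secures a local energy function on $\Theta_0$ for all admissible networks and all $K_I$. Part (b) also shows that the upper edge of the window (9) cannot be moved outward uniformly in the network and $K_I$.

By part (a), for $I_q\ge0$ no choice of $K_I$ and no choice of function can save more than a factor of four. By part (c), no finite host damping guarantees a global energy function.

## IV. Numerical Results

All values below come from closed-form expressions, with $U=1$, $I_q=0$, $K_I=20$ and $\omega_b=120\pi$.

### A. Comparison of Damping Thresholds

**Table I. Damping thresholds (p.u.)**

| Case | $I_d$ | $X$ | $K_P$ | $D_0$ of [1] | Small-signal $D_{ss}$ | Necessary $\underline D$ | Sufficient $\bar D$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 0.1 | 0.2 | 0.94 | 0.50 | 1.42 | 5.53 |
| 2 | 1 | 0.1 | 2 | 9.42 | 0.05 | 0.14 | 0.55 |
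| 3 | 0.5 | $2/\sqrt5$ | 0.2 | 0.94 | 1.25 | 1.35 | 4.05 |

In Case 1, the value $D=1.2$ passes both (6) and the small-signal test, yet some network oscillates inside $\Theta_0$. In Case 2, condition (6) asks for about seventeen times the sufficient damping. The discrepancy has both signs because $D_0$ grows with $K_P$, whereas $\underline D$ and $\bar D$ fall as $1/K_P$.

### B. A Periodic Orbit Below the Critical Energy

Theorem 2 does not bound the energy of its orbits. The index $\mu=1-V/V_{cr}$ of [1] is therefore tested separately, with that paper's function and critical energy.

Take Case 3, for which $s=1/\sqrt5$ and $c=2/\sqrt5$. The host has $J=1$ and is joined to the infinite bus by one line of strength $b=20c$. Its net reference is $-p(\theta_s)=-s$, so its angle $x$ is zero at equilibrium. The values of $K_P$, $K_I$ and $J$ are those of GFL1 and GFM1 in [1, Table I].

For $D>1.25$, condition (6) holds and the equilibrium is exponentially stable. The function [1, (21)–(24)], normalized to vanish at the equilibrium, consists of nonnegative kinetic terms plus

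$$b(1-\cos x)+\Phi(\theta)+\tfrac12(\sin\theta-s).$$

It equals $2b$ at the unstable equilibria in $\Omega$. Its minimum on $\partial\Omega$ is attained at $\theta=\pi/2$. The critical energy [1, (39)] is therefore

$$c-s(\pi/2-\theta_s)+\tfrac12(1-s)\approx0.676,$$

independently of $D$. It remains to find arbitrarily small periodic orbits with $D>1.25$.

Put $v=u/c$, $\chi=kD/I_d$ and $g=k\sqrt{c/\ell}\approx0.821$. With primes denoting derivatives in the time $\sqrt{\ell c}\,t$, the system is

$$\theta''+x''=gv'+v,\qquad \theta-\theta_s=-v+\tfrac14v^2+O(v^3),\tag{29}$$

$$40(x''+\sin x)+\frac\chi gx'=\sqrt{1+v-v^2}-1=\tfrac12v-\tfrac58v^2+\tfrac5{16}v^3+O(v^4).\tag{30}$$

By (13), a simple pair of eigenvalues crosses the imaginary axis transversally at $\chi=1/2$, that is, at $D=1.25$. The other two eigenvalues are stable. Hopf's theorem [13] gives a smooth family of periodic orbits of small amplitude $A$, with $\chi=\frac12+O(A^2)$ and phase rate $\vartheta'=1+O(A^2)$. Since $\langle v\rangle=0$, they have the form

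$$v=A\cos\vartheta+A^2\operatorname{Re}(v_2e^{2\mathrm j\vartheta})+O(A^3),$$

$$x=gA\sin\vartheta+A^2\big(x_0+\operatorname{Re}(x_2e^{2\mathrm j\vartheta})\big)+O(A^3).$$

The second harmonics of (29) and (30) give

$$(3-2\mathrm jg)v_2=\tfrac12+4x_2,\qquad(-120+\mathrm j/g)x_2=\tfrac12v_2-\tfrac5{16}.$$

By the triangle inequality, $|v_2|<0.18$ and $|x_2|<0.004$.

Averaging $\dot H$ in (7) shows that $x'-gv$ is orthogonal to $v$. Multiplying (30) by $x'$ and averaging therefore yields

$$(\chi-\tfrac12)g\langle v^2\rangle=\tfrac5{16}\langle v^3x'\rangle-\tfrac58\langle v^2x'\rangle-\frac\chi g\langle(x'-gv)^2\rangle+O(A^5).$$

Up to $O(A^5)$, the three averages on the right are

$$\tfrac38gA^4,\qquad \tfrac12(g\operatorname{Re}v_2-\operatorname{Im}x_2)A^4,\qquad \tfrac12|gv_2-2\mathrm jx_2|^2A^4 .$$

Consequently,

$$\lim_{A\to0}\frac{\chi-\frac12}{A^2}=\frac{15}{64}-\frac58\operatorname{Re}v_2+\frac{5}{8g}\operatorname{Im}x_2-\frac12\Big|v_2-\frac{2\mathrm jx_2}{g}\Big|^2>0.234-0.113-0.004-0.019>0 .$$

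The small orbits thus occur for $D>1.25$, and the energy on them tends to zero with $A$. This proves the following.

**Theorem 3.** *For every $\mu_0<1$ there is a $D>1.25$ for which this two-inverter system has an exponentially stable equilibrium, satisfies the damping condition of [1] on $\Theta_0$, and has a nonconstant periodic orbit in $\Omega$ on which $\mu>\mu_0$ at all times.*

No fixed safety margin on $\mu$ can therefore make the criterion sufficient. The gap lies in [1, (25), (26)]. There the GFL potential is differentiated only with respect to the GFL angles, and the GFM potential only with respect to the GFM angles, although each depends on both.

## V. Conclusions

This paper has bounded the GFM damping that local energy functions require when GFL inverters are connected radially to a lossless GFM network. For one GFL inverter with $Q\ge-P/2$, the exact requirement on the $\pm90^\circ$ window, over all such networks and integral gains, is $(P+Q)/(K_PU\cos\theta_s)$. For $I_q\ge0$, fixing the integral gain reduces it by at most a factor of four.

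The lower bounds are worst-case statements. Their networks may be very large and contain lightly damped GFM buses, and their periodic orbits are not claimed to be attracting. A particular network may need less damping. The exact constant at fixed $K_I$, and upper bounds for GFL inverters coupled to several sources, are not determined here.
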